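# How Many Points Can Pass the Directional Tests for a Minimum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal and Zowe gave three sufficient conditions for a local minimum in terms of finite directional derivatives, each under a regularity hypothesis. We determine how large the set of points satisfying these conditions can be without that hypothesis. For an arbitrary function of two variables, the set is countable. For a continuous function of $n\ge3$ variables, it is covered by countably many Lipschitz surfaces of codimension two. The codimension is best possible: if $n\ge3$ and Lipschitz continuity of the function, or of its gradient, is relaxed to any weaker modulus of continuity, then the corresponding condition can hold on a set of positive $(n-2)$-dimensional measure containing no local minimizer. The values of a continuous function at such points form a null set if $n\le3$, but can fill an interval if $n\ge4$.

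**Key Words.** Directional derivatives, parabolic derivatives, sufficient optimality conditions, exceptional sets, Sard-type theorems.

## 1. First-Order and Second-Order Tests

For $f:\mathbb R^n\to\mathbb R$, consider the limits

$$f'(x;h)=\lim_{t\to0^+}t^{-1}[f(x+th)-f(x)],\tag{1}$$

$$f''(x;h)=\lim_{t\to0^+}t^{-2}[f(x+th)-f(x)-tf'(x;h)],\tag{2}$$

$$f''(x;h,z)=\lim_{t\to0^+}t^{-2}[f(x+th+t^2z)-f(x)-tf'(x;h)].\tag{3}$$

Let $T_1,T_2,T_3$ be the sets of points $x$ at which, for every $h\ne0$, the following respective conditions hold:

$$f'(x;h)>0;\tag{4}$$

$$f'(x;h)=0\quad\text{and}\quad f''(x;h)>0;\tag{5}$$

$$f'(x;h)\ge0,\quad\text{and}\quad f'(x;h)=0\ \text{ implies }\ f''(x;h,z)>0\ \text{ for all }z.\tag{6}$$

Each condition includes the requirement that the limits occurring in it exist and are **finite**. Nothing is required of other limits or at other points. Put $T=T_1\cup T_2\cup T_3$. Since $T_1\subset T_3$, we have $T=T_2\cup T_3$.

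Ben-Tal and Zowe (Ref. 1) proved that (4) gives a strict local minimizer if $f$ is Lipschitz, and that (5) does so if $f'$ is Lipschitz at $x$. They showed that (6) does so for a class of composite max-functions (Refs. 1 and 2). Under these hypotheses the tests are passed at only countably many points, because strict local minimizers are countable. The examples in Ref. 1 show that, without regularity, a test can give a wrong answer at one point. Later work, such as Ref. 3, weakened the hypotheses. We ask instead how often the tests can be passed when the hypotheses fail.

Section 2 shows that $T$ is countable for every $f$ on $\mathbb R^2$, and has codimension at least two for continuous $f$ on $\mathbb R^n$. For continuous $f$, Section 3 shows that uniform versions of (4) and (5) hold at only countably many points, and that $f(T)$ is null if $n\le3$ and $f(T_2)$ is null if $n\le4$. Section 4 shows that the codimension and both dimension restrictions are sharp, even arbitrarily close to the Lipschitz hypotheses of Ref. 1.

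The closest earlier results that we know concern other exceptional sets. Nekvinda and Zajíček (Ref. 4) and Luiro (Ref. 5) give codimension bounds for nondifferentiability sets of directionally differentiable *Lipschitz* functions. For continuous functions, Zajíček (Ref. 6, Lemma 3.6) shows that the points at which all directional derivatives are finite, but the function is not pointwise Lipschitz, form a $\sigma$-directionally porous set. By a theorem of Slobodnik (see Ref. 7), the discontinuities of a function continuous on all lines lie on countably many Lipschitz hypersurfaces. In the plane they can have positive length, even for functions continuous on all twice differentiable curves (Ref. 8).

The category argument of Lemma 2.1 is standard in this literature, and it places $T$ on countably many hypersurfaces. To our knowledge, the gain of a second codimension and the theorems of Sections 3 and 4 are new.

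## 2. Size of the Set of Passing Points

A *Lipschitz surface of codimension two* is the graph of a Lipschitz map from an $(n-2)$-dimensional subspace into its orthogonal complement.

**Theorem 2.1.**

(a) For an arbitrary $f:\mathbb R^2\to\mathbb R$, the set $T$ is at most countable.

(b) If $n\ge3$ and $f:\mathbb R^n\to\mathbb R$ is continuous, then $T$ is covered by countably many Lipschitz surfaces of codimension two.

The idea is that a test curve tangent to $T$ passes so close to other points of $T$ that $f$ cannot grow along it at the prescribed rate.

If $x\in T$ and $h\ne0$, then there are $p\in\{1,2\}$ and a positive integer $m$ with

$$t^p/m\le f(x+th)-f(x)\le mt^p,\qquad 0\le t\le1/m.\tag{7}$$

Here $p=1$ exactly when $f'(x;h)>0$. To *split* a set will mean to write it as a countable union of pieces. The pieces can always be taken to have small diameter.

**Lemma 2.1.** Let $f$ be continuous. Then $T$ splits into pieces $P$, each with a vector $e\ne0$ and an integer $m$ such that

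$$t^2/m\le f(x+tw)-f(x)\le m|t|^p\qquad(x\in P,\ |w-e|\le1/m,\ |t|\le1/m)\tag{8}$$

holds with $p=1$. The same is true of $T_2$ with $p=2$.

**Proof.** For fixed $x$ and $m$, the vectors $w$ satisfying the inequalities for all $|t|\le1/m$ form a closed set. By (7), these sets cover $\mathbb R^n\setminus\{0\}$. By Baire's theorem, one of them contains a ball with rational center $e$. Enlarge $m$, and group the points $x$ according to $(e,m)$. $\square$

In the next two lemmas, we assume that either $n=2$, or $n\ge3$ and $f$ is continuous. Fix $e\ne0$ and $L>0$, and let $S$ be the unit sphere of $e^\perp$. If $n=2$, then $S$ is a discrete space with two points, and "nonmeager" means "nonempty".

**Lemma 2.2.** Let $x\in T$ and $\eta>0$. Let $A\subset S$ be nonmeager, and let $a:A\to[-L,L]$ be any function. Then there are $p\in\{1,2\}$, an integer $m$, an open set $\Omega\subset S$, a nonmeager set $A'\subset A\cap\Omega$, and a function $\alpha:\Omega\to[-L,L]$ such that:

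(i) (7) holds for $h=h(\theta):=\theta+\alpha(\theta)e$, for every $\theta\in\Omega$;

(ii) $|a(\theta)-\alpha(\theta')|\le\eta/(2m)$, for $\theta\in A'$ and $\theta'\in\Omega$;

(iii) if $D$ is a dense subset of an open set $\Omega'\subset\Omega$, then $h(D)$ is dense in $h(\Omega')$.

**Proof.** For each $\theta\in A$, choose $(p,m)$ in (7) for the vector $\theta+a(\theta)e$. Choose also a closed interval $J\subset[-L,L]$ containing $a(\theta)$, of length at most $\eta/(2m)$, from a fixed countable family. The triple $(p,m,J)$ is constant on some nonmeager set $A_0\subset A$.

Let $\Omega$ be the interior of $\overline{A_0}$. Then $A'=A_0\cap\Omega$ is nonmeager. Let $G\subset S\times J$ be the closure of the graph of $a|_{A_0}$. It is compact and projects onto $\overline{A_0}$. Inequality (7) holds for $\theta+se$ whenever $(\theta,s)\in G$, either by continuity or, if $n=2$, because $G$ is the graph itself.

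The function $\alpha_0(\theta)=\min\{s:(\theta,s)\in G\}$ is lower semicontinuous on $\Omega$. Let $\alpha$ be its upper semicontinuous envelope. Since $G$ is closed, it contains the graph of $\alpha$. This gives (i) and (ii).

For $\theta\in\Omega'$ and $\varepsilon>0$, the set

$$\{\theta'\in\Omega':|\theta'-\theta|<\varepsilon,\ \alpha_0(\theta')>\alpha(\theta)-\varepsilon\}$$

is open and nonempty, so it meets $D$. Since $\alpha\ge\alpha_0$ and $\alpha$ is upper semicontinuous, (iii) follows. $\square$

**Lemma 2.3.** The set $T$ splits into pieces $P$ with the following property. There is a nonempty open set $\Omega_P=-\Omega_P\subset S$ such that no two points $x,x'\in P$ satisfy

$$x'-x=t(\theta+ae),\qquad t>0,\quad\theta\in S,\quad|a|\le L,\tag{9}$$

with $\theta\in\Omega_P$.

**Proof.** By (7), we may split $T$ and work on a piece $E$ with fixed exponents $p_+,p_-\in\{1,2\}$ and a fixed integer $c$ such that

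$$s^{p_\pm}/c\le f(x\pm se)-f(x)\le cs^{p_\pm},\qquad x\in E,\quad0\le s\le1/c.\tag{10}$$

An *approach* to $x\in E$ in direction $\theta$ is a sequence $x_j=x+t_j(\theta_j+a_je)\in E$ as in (9), with $t_j\to0$, $\theta_j\to\theta$, and $(a_j)$ convergent. We write $\Delta_j=f(x_j)-f(x)$.

Suppose that an approach to $x$ is given for every $\theta$ in a nonmeager set $A$. Apply Lemma 2.2 with $a(\theta)=\lim a_j$. For $\theta\in A'$ and its approach, put

$$s_j=t_j(\alpha(\theta_j)-a_j),\qquad R_j=f(x_j+s_je)-f(x_j).$$

Since $x_j+s_je=x+t_jh(\theta_j)$, properties (i), (ii) and (10) give, for large $j$,

$$t_j^p/m\le\Delta_j+R_j\le mt_j^p,\qquad|s_j|\le\eta t_j/m,\qquad0\le R_j\le c\eta t_j/m.\tag{11}$$

*Step 1. For $x\in E$, the directions admitting an approach with $\Delta_j/t_j\to0$ and $\Delta_j/t_j^2\to+\infty$ form a meager set.*

Otherwise, use (11) with $\eta=1/(2c)$. If $p=1$, then $\Delta_j\ge t_j/(2m)$. If $p=2$, then $\Delta_j\le mt_j^2$. Both are impossible.

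Choose $\theta_0$ such that neither $\theta_0$ nor $-\theta_0$ lies in this meager set. Then there are a symmetric open neighborhood $\Omega_0$ of $\pm\theta_0$ and an integer $b$ such that no $x'\in E$ satisfies (9) with

$$\theta\in\Omega_0,\qquad t<1/b,\qquad bt^2<f(x')-f(x)<t/b.$$

Indeed, otherwise we could extract an approach of the excluded kind. We may take $\Omega_0$ from a fixed countable family.

Split $E$ into pieces $E'$ of diameter less than $1/b$ on which $\Omega_0$ and $b$ are constant. Interchanging $x$ and $x'$, we see that any $x,x'\in E'$ satisfying (9) with $\theta\in\Omega_0$ obey

$$f(x')-f(x)\ge-bt^2\quad\text{or}\quad f(x')-f(x)\le-t/b.\tag{12}$$

*Step 2. For $x\in E'$, the directions in $\Omega_0$ admitting an approach within $E'$ with all $\Delta_j\le0$ form a meager set.*

Otherwise, use (11) with $\eta=1/(2bc)$. For $\theta\in A'$ and large $j$, we have $R_j\le t_j/(2bm)$. Since $\Delta_j\le0$, this forces $p=2$. Moreover, $\Delta_j\ge-R_j>-t_j/b$, so (12) gives $\Delta_j\ge-bt_j^2$. Thus

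$$t_j^2/m\le R_j\le(m+b)t_j^2.$$

In particular, $s_j\ne0$. The exponent in (10) belonging to the sign of $s_j$ cannot be $2$, since that would give $R_j\le cs_j^2<t_j^2/m$. Hence it is $1$.

This has two consequences. First, $x\notin T_2$, so $x\in T_3$. Second, $|s_j|\le c(m+b)t_j^2$. After passing to a subsequence, there is therefore a number $\sigma(\theta)$ with

$$x_j=x+t_jh(\theta_j)+t_j^2(\sigma(\theta)+o(1))e.$$

Since $p=2$, we have $f'(x;h(\theta))=0$. By (6), for each $\theta\in A'$ there is an integer $l$ such that, with $\sigma=\sigma(\theta)$,

$$f(x+th(\theta)+t^2\sigma e)-f(x)\ge t^2/l,\qquad0<t\le1/l.\tag{13}$$

Pass to a nonmeager set $A''\subset A'$ on which $l$ is constant and $\sigma(\theta)$ lies in one closed interval $I$ of length $1/(4cl)$. Let $\Omega'$ be the intersection of $\Omega$ with the interior of $\overline{A''}$. Then $A''\cap\Omega'$ is nonempty and dense in $\Omega'$. By (iii) and continuity, *every* $\theta\in\Omega'$ satisfies (13) with some $\sigma\in I$. For $n=2$ this is immediate, since $\Omega'=A''$.

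Now fix $\theta\in A''\cap\Omega'$ and its approach. For large $j$, choose $\sigma_j\in I$ satisfying (13) for $\theta_j$. The point $x+t_jh(\theta_j)+t_j^2\sigma_je$ has the form $x_j+se$, with $|s|\le t_j^2/(2cl)$. By (13) and (10),

$$t_j^2/l\le\Delta_j+t_j^2/(2l)\le t_j^2/(2l),$$

a contradiction.

*Step 3.* For $x\in E'$, choose $\theta_1\in\Omega_0$ with $\pm\theta_1$ outside the meager set of Step 2. As in Step 1, there is a symmetric open neighborhood $\Omega_1$ of $\pm\theta_1$ such that $f(x')>f(x)$ whenever $x'\in E'$ satisfies (9) with $\theta\in\Omega_1$ and $t$ small enough.

Split $E'$ so that $\Omega_1$ and the bound on $t$ are constant on each piece, and the diameter is below that bound. If two points of a piece satisfied (9) with $\theta\in\Omega_1$, each would have a larger value than the other. $\square$

**Proof of Theorem 2.1.** (a) Apply Lemma 2.3 with $L=1$ to each of the two coordinate vectors. Here $\Omega_P=S$, and every nonzero vector has the form (9) for one of the two choices of $e$. Hence the intersection of a piece from the first splitting with a piece from the second contains at most one point.

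(b) Take a piece from Lemma 2.1, of small diameter. No nonzero difference of its points lies in the double cone

$$\{tw:t\in\mathbb R,\ |w-e|\le1/m\},$$

since (8) would make each of the two values larger than the other. Thus all nonzero differences have the form (9), for a suitable $L$.

Split further by Lemma 2.3. For a resulting piece $P$, choose $\theta\in\Omega_P$, and let $\Pi$ be the plane spanned by $e$ and $\theta$. The differences of points of $P$ avoid an open cone containing $\Pi\setminus\{0\}$. By compactness, they satisfy $\operatorname{dist}(v,\Pi)\ge\delta|v|$ for some $\delta>0$. Hence $P$ is the graph of a Lipschitz map on a subset of $\Pi^\perp$, and this map extends to all of $\Pi^\perp$. $\square$

Both the parabolas in (6) and the finiteness of the limits are needed.

**Example 2.1.** Let $f(x)=\big||x|^2-1\big|$. On the unit sphere, $f'(x;h)=2|x\cdot h|$, and $f''(x;h)=|h|^2$ when $x\cdot h=0$. Thus (6), restricted to $z=0$, holds on a whole hypersurface. On the same sphere, $f^{1/3}$ has derivative $+\infty$ in every nonzero direction.

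## 3. Uniform Tests and Function Values

For infinite-dimensional spaces, Ref. 1 mentions replacing (4) by a uniform lower bound. In $\mathbb R^n$, this replacement has a strong effect on the number of passing points.

**Theorem 3.1.** Let $f:\mathbb R^n\to\mathbb R$ be continuous. Only countably many $x\in T_1$ satisfy $\inf_{|h|=1}f'(x;h)>0$, and only countably many $x\in T_2$ satisfy $\inf_{|h|=1}f''(x;h)>0$.

The next theorem is of Sard type, but assumes no smoothness.

**Theorem 3.2.** Let $f:\mathbb R^n\to\mathbb R$ be continuous. If $n\le3$, then $f(T)$ has Lebesgue measure zero. If $n\le4$, then $f(T_2)$ has Lebesgue measure zero.

Both proofs rest on the following lemma.

**Lemma 3.1.** Let $f$ be continuous, and let $P$ satisfy (8). Then

$$|f(x')-f(x)|\le m^{p+1}|x'-x|^p\qquad(x,x'\in P,\ |x'-x|\le m^{-2}).\tag{14}$$

If $x\in P$, $\kappa\ge0$, and $\lim_{t\to0^+}t^{-p}[f(x+th)-f(x)]\ge\kappa|h|^p$ for all $h$, then

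$$\liminf_{x'\to x,\ x'\in P\setminus\{x\}}\frac{f(x')-f(x)}{|x'-x|^p}\ge\kappa.\tag{15}$$

**Proof.** Put $t=m|x'-x|$. Then $x'+te=x+tw$ with $|w-e|\le1/m$. Hence

$$f(x)\le f(x'+te)\le f(x')+mt^p,$$

and (14) follows by symmetry.

For (15), let $x_j=x+t_jv_j\in P$, where $t_j\to0^+$, $|v_j|=1$, and $v_j\to v$. Fix $\varepsilon>0$. The closed sets

$$W_l=\{h:f(x+th)-f(x)\ge(\kappa|h|^p-\varepsilon)t^p\ \text{ for }0<t\le1/l\}$$

cover $\mathbb R^n$, so the union of their interiors is dense. Choose $w$ with $|w-e|<1/m$ such that $v+\varepsilon w$ is interior to some $W_l$. For large $j$,

$$(\kappa|v_j+\varepsilon w|^p-\varepsilon)t_j^p\le f(x_j+\varepsilon t_jw)-f(x)\le f(x_j)-f(x)+m\varepsilon^pt_j^p.$$

Divide by $t_j^p$, and let $j\to\infty$ and then $\varepsilon\to0$. $\square$

**Proof of Theorem 3.1.** By (15), each point in question is a strict local minimizer of the restriction of $f$ to its piece in Lemma 2.1. A function on a subset of $\mathbb R^n$ has only countably many strict local minimizers. $\square$

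**Proof of Theorem 3.2.** For $n\le2$, the set $T$ is countable. For $n\ge3$, it suffices to consider a piece $P$ of small diameter that satisfies (8) and lies on one surface from Theorem 2.1. Let $\gamma:\mathbb R^{n-2}\to\mathbb R^n$ be the graph parametrization of that surface. Put $A=\gamma^{-1}(P)$ and $\varphi=f\circ\gamma|_A$.

Let $n=3$ and $p=1$. By (14), $\varphi$ extends to a Lipschitz function on $\mathbb R$. By (15) with $\kappa=0$, its derivative vanishes at every point of differentiability in $A$ that is a two-sided accumulation point of $A$. The remaining points of $A$ form a null set. Hence $\varphi(A)$ is null.

Let $n=4$ and $p=2$. We may replace $A$ by its closure, and we have $|\varphi(s)-\varphi(s')|\le C|s-s'|^2$. In particular, $\varphi$ maps null subsets of $A\subset\mathbb R^2$ to null sets. It remains to treat the density points of $A$, for which we use the usual argument from Morse–Sard theory (see Ref. 9).

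Fix an integer $l$ and a density point $s$. If $s'\in A$ is close enough to $s$, then the points dividing $[s,s']$ into $l$ equal parts lie within $|s-s'|/l$ of $A$. Summing along the resulting chain gives

$$|\varphi(s)-\varphi(s')|\le9C|s-s'|^2/l.$$

Let $A_i$ be the set of $s\in A$ for which this holds for all $s'\in A$ with $|s-s'|\le1/i$. Covering the bounded set $A$ by a fine grid of squares shows that $\varphi(A_i)$ has outer measure at most $C'/l$, with $C'$ independent of $i$ and $l$. The sets $A_i$ increase, and their union contains all density points. The image of the density points therefore has outer measure at most $C'/l$, for every $l$. $\square$

## 4. Sharpness

Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. If $\liminf_{t\to0}\omega(t)/t<\infty$, then every map on $\mathbb R^n$ with modulus of continuity $\omega$ is Lipschitz, as one sees by subdividing segments. When that map is $f$ or $\nabla f$, the theorems of Ref. 1 apply. The following theorem covers all other moduli.

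**Theorem 4.1.** Let $n\ge3$ and $p\in\{1,2\}$, and suppose that $\omega(t)/t\to\infty$ as $t\to0^+$. There are a compact set $K\subset\mathbb R^n$ of positive $(n-2)$-dimensional Hausdorff measure and a compactly supported function $f$, of class $C^\infty$ outside $K$, such that:

(a) if $p=1$, then $|f(y)-f(y')|\le\omega(|y-y'|)$ for $y\ne y'$, and $K\subset T_1$;

(b) if $p=2$, then $f\in C^1$, $|\nabla f(y)-\nabla f(y')|\le\omega(|y-y'|)$ for $y\ne y'$, and $K\subset T_2\cap T_3$;

(c) no point of $K$ is a local minimizer of $f$;

(d) if $n\ge p+3$, then $f(K)$ is a nondegenerate interval.

The set $K$ will be a graph over a product of Cantor sets. Along a line tangent to $K$, the ratio of the two vertical deviations from the graph will identify the first nonzero coordinate of the direction. This lets us prescribe the growth of $f$ on all such lines consistently. The digit function used for (d) follows the idea of Whitney's example (Ref. 10).

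**Proof.** Put $k=n-2$, $N=10k+4$, and $M=4N$. The letters $c,C$ denote positive constants, and $u\asymp v$ means $cv\le u\le Cv$.

*Step 1. A slowly varying function.* Let

$$\nu(t)=\min\{1,(t/\omega(t))^{1/M}\},\qquad t_l=2^{-2^l}\quad(l\ge0).$$

Set $\mu_0=1$ and $\mu_{l+1}=\max\{\mu_l/2,\ \sup_{t\le t_{l+1}}\nu(t)\}$. Define $\mu(t)=\mu_l$ on $(t_{l+1},t_l]$, $\mu(t)=1$ for $t>1/2$, and $\mu(0)=0$. Then $\mu$ is nondecreasing, tends to $0$ at $0$, and satisfies

$$\mu\ge\nu,\qquad\mu(t^2)\ge\mu(t)/2,\qquad\mu(t)\ge1/\log_2(1/t)\quad(0<t\le1/2).\tag{16}$$

In particular, $\mu(s)\asymp\mu(t)$ if $t^2\le s\le\sqrt t$. For small $t$, this covers every $s$ lying between two fixed expressions of the form $Ct\mu(t)^a$, $a\in\mathbb R$. Also,

$$s\mu(s)^{-M}\le Cr\mu(r)^{-M},\qquad0<s\le r.\tag{17}$$

Indeed, if $r\le1/2$ and $r^{2^{l+1}}\le s\le r^{2^l}$, then $s\le2^{1-2^l}r$ and $\mu(s)\ge2^{-l-1}\mu(r)$. The case $r>1/2$ follows.

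*Step 2. A Cantor set.* Put

$$\gamma_i=\tfrac12\big[\mu(2^{-i})+1/(i+1)\big],\qquad i\ge0,$$

so that $\gamma_i\le\mu(2^{-i})\le2\gamma_i$. Let $Z\subset[0,1]$ be the symmetric Cantor set whose $2^i$ intervals of level $i$ have length $2^{-i-1}(1+\gamma_i)$. It has measure $1/2$. The gap removed from the middle of an interval of level $i$ has length

$$2^{-i-1}(\gamma_i-\gamma_{i+1})\ge2^{-i-2}(i+2)^{-2}.$$

For $\beta\ge1$, define

$$G_\beta(s)=\int_0^s\mu(\operatorname{dist}(\sigma,Z))^\beta\,d\sigma.$$

This is an increasing $1$-Lipschitz homeomorphism of $\mathbb R$. With $t=|s'-s|$, we have

$$|G_\beta(s')-G_\beta(s)|\le t\mu(t)^\beta\qquad\text{if }s\in Z,\tag{18}$$

$$|G_\beta(s')-G_\beta(s)|\ge ct\mu(t)^{\beta+1}\qquad\text{for all }s,s'.\tag{19}$$

The first estimate is clear. For the second, note that for large $l$ the middle half of each gap of level $l$ is at distance at least $4^{-l}$ from $Z$. The integrand there is at least $(\gamma_l/2)^\beta$. For large $i$, the integral over an interval of level $i$ is therefore at least

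$$c2^{-i}\sum_{l\ge i}(\gamma_l-\gamma_{l+1})\gamma_l^\beta\ge c2^{-i}\int_0^{\gamma_i}u^\beta\,du\ge c'2^{-i}\mu(2^{-i})^{\beta+1}.$$

Now take an interval of small length $t$. If its middle third meets $Z$, it contains an interval of level $i$ with $t/6<2^{-i}\le t/3$. Otherwise its middle ninth is at distance at least $t/9$ from $Z$. Either case gives (19). Larger $t$ follow by subdivision.

Distinguishing the cases $|s'-s|\le r$ and $|s'-s|>r$, we obtain from (19) that

$$|G_\beta(s')-G_\beta(s)|\le r\quad\text{implies}\quad|s'-s|\le Cr\mu(r)^{-\beta-1}.\tag{20}$$

*Step 3. The set $K$ and an auxiliary function.* For $1\le j\le k$, let

$$\alpha_j=4k+2+2j,\qquad\beta_j=4k+2+6j.$$

Thus $\beta_j-\alpha_j=4j$ and $N=\beta_k+2$. Define the Lipschitz map $q=(q_1,q_2)$ by

$$q_1(y)=y_{k+1}-\sum_{j=1}^kG_{\alpha_j}(y_j),\qquad q_2(y)=y_{k+2}-\sum_{j=1}^kG_{\beta_j}(y_j),$$

and put

$$K=\{y:(y_1,\dots,y_k)\in Z^k,\ q(y)=0\}.$$

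This compact set projects onto $Z^k$, so it has positive $k$-dimensional measure.

If $k\le p$, put $g=0$ on $K$. If $k>p$, let $\epsilon_{ij}\in\{0,1\}$ record on which side of the gap of level $i$ the coordinate $x_j$ lies, and put

$$g(x)=\sum_{i\ge0}\sum_{j=1}^k\epsilon_{ij}2^{-ik-j}.$$

Then $g(K)=[0,1]$. If the digits of $x,x'\in K$ first differ at level $i$, then $|g(x)-g(x')|\le2^{-ik}$, while $|x-x'|\ge2^{-i-2}(i+2)^{-2}$. Hence $|g(x)-g(x')|\le C|x-x'|^{p+1/2}$.

Extend $g$ to $\mathbb R^n$ by taking its minimum over the nearest points of $K$. The extension is Borel, and

$$|g(y)-g(x)|\le C|y-x|^{p+1/2},\qquad x\in K,\quad y\in\mathbb R^n.$$

For $1\le j\le k+1$, consider the disjoint Borel sets

$$U_j=\big\{y:q_1\ne0,\ \ \mu(|q|)^{4j+2}\le|q_2/q_1|<\mu(|q|)^{4j-2}\big\},\qquad q=q(y).$$

Define

$$H(y)=\big|y_j-G_{\alpha_j}^{-1}\big(G_{\alpha_j}(y_j)+q_1(y)\big)\big|\qquad\text{on }U_j,\ j\le k,$$

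and $H(y)=|q(y)|$ elsewhere. Put $F=g-H^p$ on $U_{k+1}$, and $F=g+H^p$ elsewhere. Then $F$ is Borel and locally bounded, and $F=g$ on $K$. By (20),

$$|F(y)-g(x)|\le Cr^p\mu(r)^{-pN}\qquad(x\in K,\ |y-x|\le r\le10).\tag{21}$$

*Step 4. Growth along lines.* For $h\ne0$, let $\ell(h)=|(h_{k+1},h_{k+2})|$ if this is nonzero. Otherwise let $\ell(h)=|h_j|$, where $h_j$ is the first nonzero coordinate. Fix $x\in K$ and $h\ne0$, and abbreviate $\mu(t)$ to $\mu$. We claim that, as $t\to0^+$,

$$y=x+th+O(t\mu^N)\quad\text{implies}\quad F(y)=g(x)+t^p\ell(h)^p+o(t^p).\tag{22}$$

All estimates below are uniform in $y$, once the constant in $O(t\mu^N)$ is fixed. Since $g(y)-g(x)=o(t^p)$, it suffices to show that $y\notin U_{k+1}$ and $H(y)=t\ell(h)+o(t)$.

Suppose first that $(h_{k+1},h_{k+2})\ne0$. By (18),

$$q_1=th_{k+1}+o(t),\qquad q_2=th_{k+2}+O(t\mu^{4k+8}).$$

If $h_{k+2}\ne0$, then $|q_2|\ge c|q_1|$. If $h_{k+2}=0$, then $|q_2/q_1|=O(\mu^{4k+8})$. In both cases $\mu(|q|)\asymp\mu$, and $y$ lies in none of the $U_j$ for small $t$. Hence $H=|q|=t\ell(h)+o(t)$.

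Suppose next that $h_{k+1}=h_{k+2}=0$, and that $h_j$ is the first nonzero coordinate. Use the Lipschitz property for the terms with index below $j$, and (18) for those with index above $j$. This gives

$$q_1=G_{\alpha_j}(x_j)-G_{\alpha_j}(y_j)+O(t\mu^{\alpha_j+2}),$$

$$q_2=G_{\beta_j}(x_j)-G_{\beta_j}(y_j)+O(t\mu^{\beta_j+2}).$$

Since $|y_j-x_j|\asymp t$, estimates (18) and (19) yield

$$ct\mu^{\alpha_j+1}\le|q_1|\le Ct\mu^{\alpha_j},\qquad ct\mu^{\beta_j+1}\le|q_2|\le Ct\mu^{\beta_j}.$$

Therefore $\mu(|q|)\asymp\mu$ and $c\mu^{4j+1}\le|q_2/q_1|\le C\mu^{4j-1}$. So $y\in U_j$ for small $t$. Moreover,

$$G_{\alpha_j}(y_j)+q_1=G_{\alpha_j}(x_j)+O(t\mu^{\alpha_j+2}).$$

By (20), the inverse image of the left side under $G_{\alpha_j}$ is $x_j+O(t\mu)$. Hence $H=t|h_j|+o(t)$, and (22) is proved.

We also need a path of descent. With $e_i$ the coordinate vectors, put

$$y(t)=x+te_{k+1}+t\mu^{4k+4}e_{k+2}.$$

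If $y=y(t)+O(t\mu^N)$, then $q(y)=(t,t\mu^{4k+4})+O(t\mu^N)$. So $y\in U_{k+1}$ for small $t$, and

$$F(y)=g(x)-t^p+o(t^p).\tag{23}$$

*Step 5. Smoothing.* Let $d(y)=\operatorname{dist}(y,K)$. Take a nonnegative smooth partition of unity $(\psi_i)_{i\in\mathbb Z}$ on $\mathbb R^n\setminus K$ with

$$\operatorname{supp}\psi_i\subset\{2^{-i-1}\le d\le2^{-i+1}\},\qquad|D^l\psi_i|\le C2^{il}\quad(l\le2).$$

Let $\rho_i$ be a standard mollifier of radius $2^{-i}\mu(2^{-i})^N$. Define

$$f=g\ \text{ on }K,\qquad f=\sum_{i\ge0}\psi_i\cdot(F*\rho_i)\ \text{ outside }K.$$

This function has compact support and is smooth outside $K$.

If $0<d(y)<1$, then $f(y)$ is a weighted average of $F$ over the ball about $y$ of radius $2d(y)\mu(2d(y))^N$. When $d(y)=O(t)$, that radius is $O(t\mu(t)^N)$. Hence (22) and (23) hold for $f$ as well as for $F$. By (16), $t^2=o(t\mu(t)^N)$. Therefore

$$f(x+th+t^2z)=f(x)+t^p\ell(h)^p+o(t^p)\qquad(x\in K,\ h\ne0,\ z\in\mathbb R^n).$$

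This gives the inclusions in (a) and (b). Assertion (c) follows from (23), and (d) from the choice of $g$.

It remains to check the modulus of continuity. Averaging (21) gives

$$|f(y)-f(x)|\le Cr^p\mu(r)^{-M}\qquad(x\in K,\ |y-x|\le r<1).\tag{24}$$

Let $0<d=d(y)<1$, and let $x\in K$ be nearest to $y$. Near $y$,

$$f-g(x)=\sum_{i\ge0}\psi_i\cdot\big((F-g(x))*\rho_i\big).$$

Only boundedly many terms occur, and each differentiation costs at most a factor $C/(d\mu(d)^N)$. By (21),

$$|D^lf(y)|\le Cd^{p-l}\mu(d)^{-M},\qquad1\le l\le p.\tag{25}$$

This also holds for $d\ge1$, by smoothness and compactness of the support.

Put $\varphi=f$ if $p=1$. If $p=2$, then (24) shows that $f$ is differentiable at the points of $K$, with zero gradient; put $\varphi=\nabla f$. In both cases, (17), (24) and (25) give

$$|\varphi(y)-\varphi(x)|\le Cr\mu(r)^{-M}\qquad(x\in K,\ |y-x|\le r<1).$$

Now let $0<r=|y-y'|<1/3$. If $d(y)<2r$, then both points lie within $3r$ of one point of $K$, and the last estimate applies. If $d(y)\ge2r$, integrate (25), with $l=p$, along $[y,y']$. Either way,

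$$|\varphi(y)-\varphi(y')|\le Cr\mu(r)^{-M}\le C\max\{r,\omega(r)\}\le C'\omega(r).$$

In particular, $\varphi$ is continuous and bounded, so a bound $C\omega(r)$ holds also for $r\ge1/3$. Multiplying $f$ by a small positive constant completes the proof. $\square$

In three variables, the contrast with Theorem 2.1(a) can be seen in an explicit semialgebraic function.

**Example 4.1.** On $\mathbb R^3$, put

$$a=y_2-y_1^2,\qquad b=y_3-3y_1y_2+2y_1^3.$$

Let $\chi$ be continuous and piecewise linear, vanishing outside $[1,5]$, with $\chi(2)=-1$ and $\chi(4)=1$. Define

$$f(y)=|a|+|b|+|a|^{1/2}\chi(b^2/|a|^3),$$

where the last term is $0$ if $a=0$. This function is continuous.

Along $y=th$, the last term vanishes for small $t$ if $(h_2,h_3)\ne0$. Indeed, $b^2/|a|^3$ then tends to $0$ or to $\infty$, unless $a=0$. If $h=(h_1,0,0)\ne0$, the quotient equals $4$. Hence

$$f'(0;h)=\begin{cases}|h_2|+|h_3|,&(h_2,h_3)\ne0,\\ |h_1|,&(h_2,h_3)=0,\end{cases}$$

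and $0\in T_1$. The origin is not a local minimizer, since

$$f(0,s^2,\sqrt2s^3)=s^2+\sqrt2s^3-s<0\qquad\text{for small }s>0.$$

Finally, $a$ and $b$ are invariant under the affine bijections

$$y\mapsto(y_1+s,\ \ y_2+2sy_1+s^2,\ \ y_3+3sy_2+3s^2y_1+s^3).$$

Thus every point of the twisted cubic $(s,s^2,s^3)$ passes the first-order test, and none is a local minimizer.
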